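# Confidence bands outside the support in supersmooth deconvolution

Claude

*Autonomous unpublished manuscript*

**Summary.** With supersmooth errors, a confidence band that is honest over a Hölder ball of smoothness $s$ has logarithmic width in the worst case. We ask how low its upper limit can be at a point $x$ outside the support, which we take to be a finite union of intervals. A single band, constructed without knowledge of the support, attains $\exp\{-sV_n(x)/(s+1)\}$ up to logarithmic factors, where $V_n$ solves an obstacle problem for subharmonic functions. Suppose that the density lies strictly inside the ball and decays at most polynomially towards the ends of its support. Then no honest band improves on this by more than logarithmic factors, for Student errors and for symmetric stable errors of index $1\le\gamma<2$. For Student and Cauchy errors the rate is polynomial, and its exponent is proportional to a harmonic measure. For $1<\gamma\le2$ we compute the leading term of $V_n$ for a bounded support, a half-line and the complement of an interval. For normal errors this term is optimal in the first and third cases, whereas for the half-line we determine only the order of the optimal exponent.

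*Keywords:* Confidence band; Deconvolution; Harmonic measure; Non-negativity; Obstacle problem; Supersmooth errors

## 1. Introduction

A confidence band for a density is often drawn to show that something is absent. Bissantz et al. (2007) provide a good instance. They carried the bands of Bickel and Rosenblatt (1973) over to deconvolution with ordinary smooth errors, and used them to confirm that metal poor G dwarf stars are rarer than closed box models predict. Such a conclusion rests on the upper limit of the band in a region with almost no mass. They also noted that astronomers commonly take the errors to be normal, a case which their theory excludes.

Maximal deviations and bands for supersmooth errors have since been studied by van Es and Gugushvili (2008), Lounici and Nickl (2011) and Kato and Sasaki (2018). Once the bias over a Hölder ball is included, the width that these methods guarantee is logarithmic at every point, in agreement with the minimax rates of Carroll and Hall (1988) and Fan (1991). With direct observations, estimation is easier where the density is small, because the variance is small there too (Patschkowski and Rohde, 2016). This mechanism is lost when the observations have a positive density everywhere. Our aim is to find how low an honest band can nevertheless go outside the support.

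Specifically, we observe independent copies $X_1,\dots,X_n$ of

$$X=Z+\varepsilon, \tag{1}$$

where $Z$ has the unknown density $f$, and $\varepsilon$ is independent of $Z$ with known density $\psi$. Thus $X$ has density $g=f*\psi$. We write $\Phi_f(t)=\int f(x)e^{itx}dx$, and consider errors for which $|\Phi_\psi(t)|$ decays like $\exp(-|t|^\gamma)$.

It turns out that non-negativity of $f$ makes honest bands narrower than any power of $1/\log n$ outside the support. To hide mass at $x$, one must compensate for it by removing mass elsewhere, and mass can be removed only from the support. The cost of this compensation is a problem of analytic continuation, which we solve up to logarithmic factors. For example, let $f$ be $s$-smooth with support $[a,\infty)$, and let the errors be standard Cauchy. Under the conditions of Section 3, the best upper limit at $x<a$ is

$$n^{-s\omega(x)/(2s+2)},\qquad \omega(x)=\frac2\pi\arccos\{e^{-\pi(a-x)/2}\},$$

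up to powers of $\log n$. The worst-case width in the same model is $(\log n)^{-s}$.

The closest earlier work concerns normal mixtures. Guha et al. (2023) showed that estimated mass away from the true support vanishes faster than global Wasserstein rates suggest. A recent preprint (arXiv:2612.13478) obtains near-polynomial minimax rates for the mass of a separated region. We therefore make no claim of priority for the near-polynomial order under normal errors. Our contribution is a formula for the optimal honest limit at a given density and a given point, for a range of error laws and for unbounded as well as bounded supports, together with its explicit evaluation. Locating the end point of the support is a different problem (Goldenshluger and Tsybakov, 2004).

Several of our tools are borrowed. Bands obtained as envelopes of confidence sets appear in Hengartner and Stark (1995) and, for mixtures, in Brennan et al. (2020) and Ignatiadis and Wager (2022). Our lower bound follows the modulus of continuity approach of Cai and Low (2004). Polyanskiy and Wu (2019) combined such duality arguments with complex analysis. Harmonic measure is the classical stability exponent in analytic continuation (see Trefethen (2020)).

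In Section 2 we introduce the obstacle problem. Section 3 contains the band and the matching lower bound. In Section 4 we evaluate the rates. The proofs are collected in Appendix A.

## 2. The supersmooth deconvolution problem

Fix $s,L>0$ and $0<\alpha<1$, and put

$$\theta=\frac{s}{s+1},\qquad \Lambda=\tfrac12\log n .$$

With $j$ the largest integer below $s$, let

$$\|f\|_s=\|f\|_\infty+\sup_{x\ne y}\frac{|f^{(j)}(x)-f^{(j)}(y)|}{|x-y|^{s-j}},$$

and let $\mathcal F$ be the set of densities with $\|f\|_s\le L$. We call an upper limit $u_n(x)$ *honest* at $x$ if

$$\liminf_{n\to\infty}\ \inf_{f\in\mathcal F}P_f\{f(x)\le u_n(x)\}\ge1-\alpha. \tag{2}$$

The upper limit of any band with asymptotic level $1-\alpha$ uniformly over $\mathcal F$ has this property. Where $f(x)=0$, the width of a band that covers $f$ is at least $u_n(x)$.

For $1\le\gamma\le2$ define

$$H(y)=\sup_{t\in\mathbb R}(ty-|t|^\gamma). \tag{3}$$

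If $\gamma>1$, then $H(y)=(\gamma-1)|y/\gamma|^{\gamma/(\gamma-1)}$, and we set $S=\mathbb C$. If $\gamma=1$, then $H=0$ on $[-1,1]$, and we set $S=\{z:|\operatorname{Im}z|<1\}$.

Given a closed set $E\subset\mathbb R$, call a subharmonic function $v$ on $S$ *admissible* if

$$v\le0\ \text{ on }E,\qquad v(z)\le\Lambda+H(\operatorname{Im}z)\ \text{ on }S. \tag{4}$$

The quantity that governs the bands is

$$V_n(z)=\sup\{v(z):v\text{ admissible}\}. \tag{5}$$

On the real line $0\le V_n\le\Lambda$. Informally, $v$ is the log-modulus of a test function. The first constraint in (4) keeps its integral against $f$ bounded, and the second allows that integral to be estimated from $n$ observations with bounded error.

We have two families of errors in mind. In both, the unit of measurement fixes the scale.

### 2.1. Example 1

The symmetric stable laws have $\Phi_\psi(t)=\exp(-|t|^\gamma)$. The index $\gamma=1$ gives the Cauchy law, and $\gamma=2$ gives the normal law with variance 2.

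### 2.2. Example 2

The Student densities $\psi(x)\propto(1+x^2)^{-\lambda}$, $\lambda>\frac12$, have a positive Fourier transform with $\Phi_\psi(t)\sim c|t|^{\lambda-1}e^{-|t|}$. Here $\gamma=1$.

## 3. Honest confidence bands

Let $\hat\Phi_n$ be the empirical characteristic function of the observations, and put $\|\Phi\|^2=\int|\Phi(t)|^2\{\pi(1+t^2)\}^{-1}dt$. Define

$$\mathcal C_n=\{f_1\in\mathcal F:\ \|\hat\Phi_n-\Phi_{f_1}\Phi_\psi\|^2<1/(\alpha n)\}. \tag{6}$$

Our band is the envelope of this set:

$$\hat l_n(x)=\inf_{f_1\in\mathcal C_n}f_1(x),\qquad \hat u_n(x)=\sup_{f_1\in\mathcal C_n}f_1(x).$$

Both limits are set to 0 if $\mathcal C_n$ is empty. They are measurable, since $\mathcal F$ is separable in the norm $\|\cdot\|_1+\|\cdot\|_\infty$. No bandwidth and no information about the support are used.

We shall need the following conditions, in which $c,C>0$ and the integer $q\ge1$ are constants.

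**Assumption 1.** For some $1\le\gamma\le2$ and all real $t$,
$$|\Phi_\psi(t)|\ge c(1+|t|)^{-q}\exp(-|t|^\gamma).$$

**Assumption 2.** The density $f\in\mathcal F$ vanishes outside a set $E\neq\mathbb R$, which is a finite union of disjoint closed intervals of positive, possibly infinite, length.

**Assumption 3.**

(a) We have $\|f\|_s<L$, and $f(y)\ge c\,d(y)^q(1+|y|)^{-q}$ on $E$, where $d(y)=\min\{1,\operatorname{dist}(y,\mathbb R\setminus E)\}$.

(b) The density $\psi$ extends analytically to $S$, and for $z\in S$

$$\left\{\int\frac{|\psi(\xi-z)|^2}{g(\xi)}\,d\xi\right\}^{1/2}\le C(1+|z|)^q\times\begin{cases}\exp\{H(\operatorname{Im}z)\},&\gamma>1,\\ (1-|\operatorname{Im}z|)^{-q},&\gamma=1.\end{cases}$$

**Theorem 1.** The band $[\hat l_n,\hat u_n]$ covers $f$ on $\mathbb R$ with probability at least $1-\alpha$, for every $n$ and every $f\in\mathcal F$. Under assumptions 1 and 2 there is a constant $C$ such that, with probability tending to 1,

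$$\hat u_n(x)\le\Lambda^C\exp\{-\theta V_n(x)\}\qquad\text{for all }x\in\mathbb R, \tag{7}$$

and $\|\hat u_n-\hat l_n\|_\infty\le C\Lambda^{-s/\gamma}$.

The last bound is the usual minimax order, so the gain (7) costs nothing in the worst-case rate. The next theorem shows that (7) cannot be improved, even by a procedure that is tailored to one density and one point.

**Theorem 2.** Under assumptions 1–3, for each $x\notin E$ there is a constant $C$ such that every upper limit that is honest at $x$ satisfies

$$\liminf_{n\to\infty}P_f\big[u_n(x)\ge\Lambda^{-C}\exp\{-\theta V_n(x)\}\big]\ge1-\alpha. \tag{8}$$

### 3.1. Remark 1 (on the assumptions)

Assumption 1 holds in example 1 with $\gamma\ge1$ and in example 2. Assumption 3, part (a), says that $E$ is the support of $f$ and that $f$ decays at most polynomially towards its ends.

We verify in Appendix A.4 that assumption 3, part (b), holds for every $f$ in example 2 and in example 1 with $1\le\gamma<2$. For normal errors it follows from part (a) when $E$ is unbounded in both directions. Otherwise $g$ has a Gaussian tail, and we use a variant of theorem 2.

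### 3.2. Remark 2

Smoothness enters the proof of (7) only in its last step. If $\mathcal F$ is replaced in (6) by the set of all densities, the proof shows that every member of $\mathcal C_n$ gives a fixed bounded interval $J$ probability at most $\Lambda^C\exp(-\inf_JV_n)$. This is the form that is relevant for bounding a proportion, such as that of metal poor stars.

## 4. Explicit rates

Let $\omega(z)$ be the probability that planar Brownian motion started at $z$ leaves the strip $|\operatorname{Im}z|<1$ before it hits $E$. For bounded $E$, let $G_E$ be the Green function of $\mathbb C\setminus E$ with pole at infinity.

**Theorem 3.** Let $E$ be as in assumption 2 and fix a real $x\notin E$.

(a) If $\gamma=1$, then $V_n(x)=\Lambda\,\omega(x)$.

(b) If $\gamma>1$ and $E$ is bounded, then
$$V_n(x)\sim\frac{\gamma}{\gamma-1}\,G_E(x)\,\frac{\Lambda}{\log\Lambda}. \tag{9}$$

(c) If $\gamma>1$ and $E=[a,\infty)$, then
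$$V_n(x)\sim\left\{\frac{8\gamma\,(a-x)}{\pi(\gamma+1)}\right\}^{1/2}\Lambda^{(\gamma+1)/(2\gamma)}. \tag{10}$$

(d) If $\gamma>1$ and $E=\mathbb R\setminus(-a,a)$, then
$$V_n(x)\sim(a^2-x^2)^{1/2}\,\Lambda^{1/\gamma}. \tag{11}$$

In the following corollary, a rate is called optimal if $\hat u_n(x)$ attains it as in (7) and no honest upper limit improves on it in the sense of (8).

**Corollary 1.** Let $f$ satisfy assumption 2 and assumption 3, part (a), and fix $x\notin E$.

(a) For Student errors, including Cauchy errors, the optimal rate is $n^{-s\omega(x)/(2s+2)}$ up to powers of $\log n$.

(b) For symmetric stable errors with $1<\gamma<2$, the optimal rate is $\exp\{-\theta V_n(x)\}$ up to powers of $\log n$.

(c) For normal errors, part (b) remains true if $E$ is unbounded in both directions. If $E$ is bounded, the optimal rate is
$$\exp\left[-\{1+o(1)\}\,\theta\,G_E(x)\frac{\log n}{\log\log n}\right].$$
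If $E=[a,\infty)$, it lies between $\exp(-C\Lambda^{3/4})$ and $\exp(-c\Lambda^{3/4})$ for some $c,C>0$.

For normal errors and a half-line we do not claim that the constant in (10) is optimal. We have also not tried to determine the powers of $\log n$.

The Cauchy law is a boundary case here, as it is for the asymptotic variance of kernel estimators (van Es and Uh, 2004). Below it the geometry of the support no longer affects the rate.

**Proposition 1.** Let the errors be symmetric stable with $0<\gamma<1$, and let $f\in\mathcal F$ vanish near $x$. Then $\hat u_n(x)=O_p\{n^{-s/(2s+2)}\}$. If also $\|f\|_s<L$, then every honest upper limit satisfies
$$\liminf_{n\to\infty} P_f\{u_n(x)\ge\epsilon_nn^{-s/(2s+2)}\}\ge1-\alpha$$
for every positive sequence $\epsilon_n\to0$.

### 4.1. Remark 3

Closed forms are available in simple cases. For $E=[-a,a]$ we have $G_E(x)=\operatorname{arccosh}(|x|/a)$. The harmonic measure for a half-line was given in Section 1, and for $E=\mathbb R\setminus(-a,a)$ it is

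$$\omega(x)=\frac2\pi\arccos\left\{\frac{\cosh(\pi x/2)}{\cosh(\pi a/2)}\right\}.$$

Both formulae for $\omega$ follow because $(2/\pi)\operatorname{Re}\arccos$ is harmonic in the right half-plane slit along $[1,\infty)$, with boundary values 0 on the slit and 1 on the imaginary axis.

For $\gamma>1$, even the order of the exponent at $x$ depends on mass far from $x$. Under normal errors it is $\log n/\log\log n$, $(\log n)^{3/4}$ or $(\log n)^{1/2}$ in cases (b), (c) and (d) of theorem 3, in which $f$ has no, one or two polynomial tails.

## Appendix A

Throughout, $n$ is large and $C$ denotes constants that may change from line to line. Constant factors are absorbed into $\Lambda^C$. We write $B(z,r)$ for an open disc and $k_h=h^{-1}k(\cdot/h)$. Taking $t=\pm1$ in (3) gives $|y|\le1+H(y)$, and $H\le1$ on $[-1,1]$.

We use the maximum principle in its extended form: for subharmonic functions that are bounded above on a subdomain of a strip, the boundary point $\infty$ may be ignored (Ransford, 1995, theorem 3.6.9). Two further facts are needed.

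**Lemma 1.** Let $v\le M$ be subharmonic on $B(y,r)$, with $M\geq0$ and $v\le0$ on one radius. Then $v(z)\le2M(|z-y|/r)^{1/2}$.

*Proof.* A square root maps the slit unit disc to the upper half-disc. There the harmonic measure of the semicircle at $w$ is
$$\frac2\pi\arg\frac{1+w}{1-w}\le\frac4\pi\arctan|w|\le 2|w|.$$
Apply the maximum principle. □

Fix $r_0\le\frac12$ such that every component of $E$ has length at least $2r_0$. For each $y\in E$, one radius of $B(y,r_0)$ lies in $E$. Hence every admissible $v$ satisfies

$$v(z)\le C\qquad\text{if }\operatorname{dist}(z,E)\le2\Lambda^{-2}. \tag{12}$$

**Lemma 2** (Hörmander (1990), theorem 4.4.2, in one variable). Let $w$ be subharmonic on an open set $\Omega\subset\mathbb C$, let $x\in\mathbb C$, and let $\int_\Omega|b|^2e^{-w}<\infty$. Then $\bar\partial\Theta=b$ has a solution with
$$\int_\Omega|\Theta|^2e^{-w}(1+|z-x|^2)^{-2}\le\int_\Omega|b|^2e^{-w}.$$

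### A.1. Proof of theorem 1

The statistic $\|\hat\Phi_n-\Phi_g\|^2$ has mean at most $1/n$, so Markov's inequality gives the coverage statement. It also shows that, with probability at least $1-1/\Lambda$, all $f_1\in\mathcal C_n$ satisfy

$$\|\Phi_\psi(\Phi_{f_1}-\Phi_f)\|\le C(\Lambda/n)^{1/2}. \tag{13}$$

We work on this event.

Take a Schwartz kernel $k$ with $\Phi_k$ supported in $[-1,1]$ and equal to 1 near 0. Smoothing a member of $\mathcal F$ with $k_h$ changes it by at most $Ch^s$. Assumption 1 and (13) then give
$$\|f_1-f\|_\infty\le Ch^s+Ch^{-C}\exp(h^{-\gamma})(\Lambda/n)^{1/2}.$$
The choice $h=(\Lambda/2)^{-1/\gamma}$ proves the last assertion of the theorem.

For (7), fix a real $x$ and an admissible $v$ with $v(x)\ge V_n(x)-1$. Replacing $v$ by $\max(v,0)$, we may assume that $v\ge0$. The constants below depend on neither $x$ nor $v$.

*Step 1: a non-negative test function.* Put $\eta=\Lambda^{-2}$ and $\rho=\Lambda^{-3}$. Let $w$ be the convolution of $v$ with a smooth radial probability density of radius $\eta$. It is subharmonic on $S'=\{z:\operatorname{dist}(z,\mathbb C\setminus S)>\eta\}$, where $S'=\mathbb C$ if $\gamma>1$. Moreover $w\ge v$, and $|\nabla w|\le C\Lambda^3$ for $|\operatorname{Im}z|\le\frac12$. In particular,

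$$|w-w(x)|\le C\quad\text{on }B(x,2\rho). \tag{14}$$

Let $\chi$ be a smooth cut-off supported in $B(x,\rho)$, equal to 1 on $B(x,\rho/2)$, with $|\nabla\chi|\le C/\rho$. Apply lemma 2 on $S'$ with $b=\bar\partial\chi/(z-x)$. The function $F=\chi-(z-x)\Theta$ is analytic, $F(x)=1$, and by (14)

$$\int_{S'}|F|^2e^{-w}(1+|z-x|^2)^{-3}\le C\rho^{-2}e^{-w(x)}.$$

Write $w^*(z)=\sup_{B(z,\rho)}w$. Whenever $B(z,\rho)\subset S'$, the sub-mean value inequality yields
$$|F(z)|^2\le\Lambda^C(1+|z-x|)^6\exp\{w^*(z)-w(x)\}.$$

Now define

$$\varphi(z)=e^{w(x)}F(z)\overline{F(\bar z)}\left\{1+\frac{(z-x)^2}{64\Lambda^2}\right\}^{-4}.$$

Then $\varphi\ge0$ on $\mathbb R$ and $\varphi(x)=e^{w(x)}$. For $z$ as above with $|\operatorname{Im}z|\le4\Lambda$,

$$|\varphi(z)|\le\Lambda^C(1+|\operatorname{Re}z-x|)^{-2}\exp[\{w^*(z)+w^*(\bar z)\}/2]. \tag{15}$$

By (12) and (15), $\varphi\le\Lambda^C$ on $E$, and hence $\int\varphi f\le\Lambda^C$. By (14) and (15), $|\varphi|\le\Lambda^Ce^{w(x)}$ on $B(x,\rho)$. Cauchy's estimate therefore gives

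$$\varphi\ge e^{w(x)}/2\quad\text{on }[x-r,x+r],\qquad r=\Lambda^{-C}. \tag{16}$$

*Step 2: its Fourier transform.* We have $w^*(z)\le\Lambda+H(|\operatorname{Im}z|+2\eta)$. Shift the line of integration to $\operatorname{Im}z=y\operatorname{sgn}(t)$, with $y\ge0$ in the range allowed in (15). This gives

$$|\Phi_\varphi(t)|\le\Lambda^C\exp\{\Lambda+H(y+2\eta)-y|t|\}.$$

For $|t|\le1$ take $y=0$. For $1<|t|\le2\Lambda$ take $y=y_t-3\eta$, where $y_t=\gamma|t|^{\gamma-1}\in[1,4\Lambda]$ satisfies $H(y_t)=y_t|t|-|t|^\gamma$. Using assumption 1, we obtain

$$|\Phi_\varphi(t)|\le\Lambda^Cn^{1/2}|\Phi_\psi(t)|,\qquad|t|\le2\Lambda.$$

For $|t|>2\Lambda$ take $y=\frac34$, which shows that $\int_{|t|>2\Lambda}|\Phi_\varphi|\le1$. Parseval's formula, the Cauchy–Schwarz inequality and (13) now give $|\int\varphi(f_1-f)|\le\Lambda^C$. Thus $\int\varphi f_1\le\Lambda^C$. Since $\varphi$ and $f_1$ are non-negative, (16) implies that

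$$\int_{x-r}^{x+r}f_1\le\Lambda^Ce^{-V_n(x)}. \tag{17}$$

*Step 3: from mass to height.* Take a bounded kernel on $[-1,1]$ that reproduces polynomials of degree less than $s$. For $f_1\in\mathcal F$, Taylor's formula and $f_1\ge0$ give

$$f_1(x)\le Ch^{-1}\int_{x-h}^{x+h}f_1+Ch^s. \tag{18}$$

Choose $h=r\exp\{-V_n(x)/(s+1)\}\le r$ and use (17). This proves (7). □

### A.2. Proof of theorem 3

*(a)* The function $\omega$ is harmonic on $S\setminus E$ and continuous, with values 0 on $E$ and 1 on $\partial S$. Hence $\Lambda\omega$ is admissible. It dominates every admissible function by the maximum principle. Since $\Lambda|\operatorname{Im}z|$ is admissible, we also obtain

$$V_n(z)=\Lambda\omega(z)\ge\Lambda|\operatorname{Im}z|. \tag{19}$$

For the remaining parts put $T=\Lambda^{1/\gamma}$ and $R=\Lambda/T$. By (3),

$$T|y|\le\Lambda+H(y),\qquad\text{with equality at }|y|=\gamma R. \tag{20}$$

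With $\operatorname{sinc}z=\sin(z)/z$, we shall also use

$$|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}\min(1,1/|z|). \tag{21}$$

*(b)* Extended by 0 on $E$, the Green function is subharmonic on $\mathbb C$ and satisfies $|G_E(z)-\log^+|z||\le C_E$. Let $A=\Lambda/(\log R+C_E+1)$ and

$$v(z)=A\{G_E(z)+\log|\operatorname{sinc}(z/R)|\}.$$

Then $v\le0$ on $E$. By (20) and (21), with $y=\operatorname{Im}z$,
$$v(z)\le\Lambda-A+(A/\Lambda)T|y|\le\Lambda+H(y).$$
So $v$ is admissible, and $v(x)\sim\Lambda G_E(x)/\log R$.

Conversely, on the circle $|z|=R/\log R$ we have $H(\operatorname{Im}z)=o(\Lambda)$ and $G_E\sim\log R$. By the maximum principle, every admissible function is at most

$$\{1+o(1)\}\,\Lambda G_E/\log R \tag{22}$$

inside this circle. As $\log R=(1-1/\gamma)\log\Lambda$, this proves (9).

*(c)* Since $H(Ry)=\Lambda H(y)$, we have $V_n(z)=\Lambda V\{(z-a)/R\}$, where $V$ is the envelope (5) for $E=[0,\infty)$ and $\Lambda=1$. We construct $V$ explicitly. For $\operatorname{Re}p>0$ put

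$$K(p)=\frac{2\gamma}\pi\int_0^1t^{\gamma-1}\arctan(t/p)\,dt,\qquad\zeta(p)=K'(p)=-\frac{2\gamma}\pi\int_0^1\frac{t^\gamma\,dt}{p^2+t^2}.$$

The functions $\operatorname{Re}K$ and $\operatorname{Im}\zeta$ are Poisson integrals. Their boundary values at $p=it$ are $(1-|t|^\gamma)_+$ and $\gamma\operatorname{sgn}(t)|t|^{\gamma-1}1_{\{|t|<1\}}$ respectively. The function $\zeta$ is continuous on the closed first quadrant except at $p=i$, where $\zeta(p)=-(\gamma/\pi)\log(p-i)+O(1)$. On the boundary of the quadrant it behaves as follows.

- For $p\in(0,\infty)$, $\zeta(p)$ increases from $-\ell=-2\gamma/\{\pi(\gamma-1)\}$ to 0.
- For $p=it$ with $t>1$, $\zeta(p)$ decreases from $+\infty$ to 0.
- For $p=it$ with $0<t<1$, $\zeta(p)$ has imaginary part $y=\gamma t^{\gamma-1}$. It traces a real analytic graph $\operatorname{Re}z=X(y)$, $0<y<\gamma$, with $X(0+)=-\ell$ and $X(\gamma-)=+\infty$.

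Thus the boundary is mapped homeomorphically onto a Jordan curve on the sphere, and $0<\operatorname{Im}\zeta<\gamma$ inside the quadrant. By the argument principle, $\zeta$ maps the quadrant conformally onto the upper half of

$$\Omega=\{z:|\operatorname{Im}z|<\gamma,\ \operatorname{Re}z>X(|\operatorname{Im}z|)\}.$$

On this upper half define $v\{\zeta(p)\}=\operatorname{Re}\{K(p)-p\zeta(p)\}$. Extend $v$ to $\Omega$ by even reflection, and set $v=1+H(\operatorname{Im}z)$ outside $\Omega$. In the upper half of $\Omega$, $v$ is bounded and harmonic, with

$$\nabla v=(-\operatorname{Re}p,\ \operatorname{Im}p).$$

The normal derivative vanishes on $(-\ell,0)$, so $v$ is harmonic on $\Omega\setminus[0,\infty)$. On $[0,\infty)$ we have $v=0$. At the boundary point $\zeta(it)$, $0<t<1$,

$$v=1-t^\gamma+ty=1+H(y),\qquad\nabla v=(0,t)=(0,H'(y)).$$

So $v$ is continuously differentiable across $\partial\Omega$, and by Green's formula its Laplacian has no singular part there. The single point $-\ell$ is removable. The minimum principle gives $v\ge0$, so the sub-mean value inequality also holds on $[0,\infty)$. Hence $v$ is subharmonic on $\mathbb C$.

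In $\Omega$ the function $v$ is non-increasing along horizontal lines, which enter $\Omega$ at the level $1+H$. Therefore $v$ is admissible. The maximum principle on $\Omega\setminus[0,\infty)$ shows that it dominates all admissible functions, so $V=v$.

Finally, let $A=2\gamma/\{\pi(\gamma+1)\}$. As $p\to+\infty$ we have $K(p)\sim A/p$ and $\zeta(p)\sim-A/p^2$. Thus $V(-\delta)\sim2(A\delta)^{1/2}$ as $\delta\downarrow0$, which gives (10).

*(d)* The function $M(z)=\operatorname{Re}(a^2-z^2)^{1/2}$ is non-negative, harmonic off $E$ and zero on $E$, and so it is subharmonic. The difference $M-|\operatorname{Im}z|$ is bounded and harmonic in each half-plane, with boundary values in $[0,a]$. Hence $|\operatorname{Im}z|\le M\le|\operatorname{Im}z|+a$.

By (20), $TM/(1+a/R)$ is admissible. Conversely, an admissible function is at most $T\gamma R\le TM$ on the lines $|\operatorname{Im}z|=\gamma R$, and so it is at most $TM$ between them. This proves (11). □

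### A.3. Proof of theorem 2

With a view to normal errors, we prove slightly more. For $\gamma>1$ we allow an additional factor $e^{D(z)}$ in assumption 3, part (b), where either $D=0$ or $D(z)=\operatorname{dist}(\operatorname{Re}z,E)^2$. For $\gamma=1$ we take $D=0$. Let $V_n^D$ be the envelope (5) with the obstacle $\Lambda+H+D$, and put

$$\bar V=\sup\{V_n^D(\xi):\xi\in\mathbb R,\ |\xi-x|\le\Lambda^{-2}\}.$$

We shall prove (8) with $\bar V$ in place of $V_n(x)$. If $D=0$, this suffices. Indeed, if $v$ is admissible and $|\xi-x|\le\Lambda^{-2}$, then $v(\cdot+\xi-x)-C$ is admissible by (12). Hence $\bar V\le V_n(x)+C$.

Let $k$ be a smooth even probability density on $[-1,1]$ with $k(0)>0$. Put $\kappa=q+1$, $\eta=\Lambda^{-3}$ and $E_\eta=\{y:d(y)\ge2\eta\}$. For real $\tau\in L^2(g)$, with norm $\|\tau\|_g$, define

$$\varphi_\tau(z)=\int\tau(\xi)\psi(\xi-z)\,d\xi.$$

By the Cauchy–Schwarz inequality, $|\varphi_\tau|$ is at most $\|\tau\|_g$ times the bound in assumption 3, part (b). By Morera's theorem, $\varphi_\tau$ is analytic on $S$. Set

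$$N(\tau)=\sup_{y\in E_\eta}\frac{|k_\eta*\varphi_\tau(y)|}{(1+|y|)^\kappa}+n^{-1/2}\|\tau\|_g,$$

$$B(\tau)=\max\left\{\sup_{y\in E}\frac{|\varphi_\tau(y)|}{(1+|y|)^\kappa},\ n^{-1/2}\|\tau\|_g\right\}.$$

Both are finite. In the first two steps we fix $\tau\neq0$ and omit it from the notation.

*Step 1: $B\le CN$.* Let $y\in E$. The subharmonic function $\log|\varphi|-\log\{2^\kappa B(1+|y|)^\kappa\}$ is at most $\Lambda+C$ on $B(y,r_0)$, and it is non-positive on a radius. By lemma 1, $|\varphi|\le CB(1+|y|)^\kappa$ on $B(y,\Lambda^{-2})$. Cauchy's estimate gives $|\varphi'|\le C\Lambda^2B(1+|y|)^\kappa$ on $B(y,\Lambda^{-2}/2)$.

There is a point $y'\in E_\eta$ with $|y-y'|\le2\eta$, and therefore
$$|\varphi(y)-k_\eta*\varphi(y')|\le C\Lambda^{-1}B(1+|y|)^\kappa.$$
It follows that $B\le2^\kappa N+CB/\Lambda$, which proves the claim.

*Step 2: continuation to $x$.* Consider

$$\tilde\varphi(z)=\frac{\varphi(z)\operatorname{sinc}^\kappa\{(z-x)/\Lambda\}}{B\Lambda^{C_1}},$$

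where $C_1$ is a sufficiently large constant. By (21), $\log|\tilde\varphi|\le0$ on $E$.

If $\gamma>1$, then (21) and $|y|\le1+H(y)$ give

$$\log|\tilde\varphi|\le\Lambda+H+D+\kappa|\operatorname{Im}z|/\Lambda\le(1+\kappa/\Lambda)(\Lambda+H+D).$$

Hence $\log|\tilde\varphi|\le(1+\kappa/\Lambda)V_n^D$, which is at most $V_n^D+C$ at real points near $x$.

If $\gamma=1$, then $\log|\tilde\varphi|\le\Lambda-1$ on the strip $|\operatorname{Im}z|\le1-1/\Lambda$. By (19) and the maximum principle, $\log|\tilde\varphi|\le V_n$ on that strip.

In both cases, together with step 1, we obtain

$$\sup_{|\xi-x|\le\Lambda^{-2}}|\varphi_\tau(\xi)|\le A\,N(\tau),\qquad A=\Lambda^Ce^{\bar V}. \tag{23}$$

*Step 3: duality.* Let $0<h\le\Lambda^{-2}$. The map
$$\tau\mapsto\big((1+|y|)^{-\kappa}k_\eta*\varphi_\tau,\ \tau\big)$$
embeds $L^2(g)$ in $C_0(E_\eta)\times L^2(g)$, and $N$ is the induced norm. By (23), the functional $\tau\mapsto\int\varphi_\tau(\xi)k_h(\xi-x)\,d\xi$ has norm at most $A$.

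The Hahn–Banach and Riesz theorems provide a signed measure $\mu$ on $E_\eta$ of total variation at most $A$, and a function $b$ with $\|b\|_g\le An^{-1/2}$, such that for all $\tau$

$$\int\varphi_\tau(\xi)k_h(\xi-x)\,d\xi=\int\frac{k_\eta*\varphi_\tau(y)}{(1+|y|)^\kappa}\,\mu(dy)+\int\tau bg .$$

Put $\nu=k_\eta*\{(1+|y|)^{-\kappa}\mu\}$. Applying Fubini's theorem for bounded $\tau$, we find that

$$\{k_h(\cdot-x)-\nu\}*\psi=bg. \tag{24}$$

The function $\nu$ is supported in $\{d\ge\eta\}$ and is bounded by $CA\eta^{-1}(1+|y|)^{-\kappa}$. Assumption 3, part (a), therefore gives $|\nu|\le\Lambda^CAf$. Also $\|\nu\|_s\le\Lambda^CA$. These bounds do not depend on $h$.

*Step 4: the alternative.* For a sufficiently large constant $C_2$ choose

$$m=A^{-1}\Lambda^{-C_2},\qquad h=(m\Lambda)^{1/(s+1)}\le\Lambda^{-2}.$$

Then $m|\nu|\le f/2$, $m\|\nu\|_s\to0$ and $m\|k_h\|_s\le C/\Lambda$. Put $\epsilon=m\int bg$, which tends to 0, and

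$$f_n=(1-\epsilon)f+m\{k_h(\cdot-x)-\nu\}.$$

This function is non-negative, and it integrates to 1 by (24). Since $\|f\|_s<L$, it belongs to $\mathcal F$. Again by (24), $f_n*\psi=(1+mb-\epsilon)g$, so that

$$\chi^2(f_n*\psi,\,g)\le m^2\|b\|_g^2=o(1/n).$$

The total variation distance between the laws of the sample under $f_n$ and under $f$ thus tends to 0. On the other hand,

$$f_n(x)=mk(0)/h\ge\Lambda^{-C}e^{-\theta\bar V}.$$

By (2), $u_n(x)\ge f_n(x)$ with probability at least $1-\alpha-o(1)$ under $f_n$, and hence also under $f$. □

### A.4. Proof of corollary 1

We check assumption 3, part (b), enlarging $q$ if necessary. Write $z=z_1+iz_2$.

*Student errors.* For $|z_2|<1$ we have $\operatorname{Re}(1+z^2)\ge(1-|z_2|)(1+z_1^2)$, so $|\psi(z)|\le(1-|z_2|)^{-\lambda}\psi(z_1)$. Moreover $g\ge c\psi$, and $\psi(\xi-z_1)/\psi(\xi)\le C(1+|z_1|)^{2\lambda}$. The required bound follows.

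*Stable errors with $1<\gamma<2$.* Here $2\pi\psi(z)=\int e^{-itz_1}W(t)\,dt$, with $W(t)=\exp(tz_2-|t|^\gamma)$. We have $W\le e^{H(z_2)}$ everywhere, and $W\le\exp(-|t|^\gamma/2)$ when $|t|^{\gamma-1}\ge2|z_2|$. Since $|t|^{\gamma-2}$ is locally integrable, two integrations by parts give

$$(1+z_1^2)|\psi(z)|\le C\int(W+|W''|)\le C(1+|z_2|)^Ce^{H(z_2)}.$$

The stable density satisfies $\psi(\xi)\asymp(1+|\xi|)^{-1-\gamma}$, so $g(\xi)\ge c(1+|\xi|)^{-1-\gamma}$. The required bound follows because $4-(1+\gamma)>1$.

Parts (a) and (b) are now consequences of theorems 1–3.

*Normal errors.* Integrating $f$ over an interval of length $r_0$ that ends at the point of $E$ nearest to $\xi$, we obtain from assumption 3, part (a),

$$g(\xi)\ge c(1+|\xi|)^{-q}\exp[-\{\operatorname{dist}(\xi,E)+1\}^2/4].$$

With $\Delta=\operatorname{dist}(z_1,E)$,
$$\{\operatorname{dist}(\xi,E)+1\}^2/4\le(\xi-z_1)^2/3+(\Delta+1)^2.$$
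Also $|\psi(\xi-z)|^2=c\exp\{z_2^2/2-(\xi-z_1)^2/2\}$ and $H(z_2)=z_2^2/4$. Hence assumption 3, part (b), holds with the additional factor $e^{\Delta^2}$, which was allowed in Appendix A.3. There are three cases.

- If $E$ is unbounded in both directions, then $\Delta$ is bounded and theorem 2 applies.
- If $E$ is bounded, then $\Delta^2=o(\Lambda)$ on the circle $|z|=R/\log R$. The bound (22) therefore holds for $V_n^D$, and $\bar V\le\{1+o(1)\}V_n(x)$.
- If $E=[a,\infty)$, the obstacle is at most $3\Lambda$ on $B(a,\Lambda^{1/2})$, and lemma 1 gives $\bar V\le C\Lambda^{3/4}$.

Since $\log\Lambda=o\{V_n(x)\}$ in the last two cases, part (c) follows from (7), (9) and (10). □

### A.5. Proof of proposition 1

Choose $\gamma<\gamma_1<1$. There are non-negative, non-zero functions with arbitrarily small support whose Fourier transforms are $O\{\exp(-|t|^{\gamma_1})\}$ (Ingham, 1934). Take such a function $\varphi$ with $\varphi\ge1$ near $x$ and $\varphi f=0$.

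Since $\int|\Phi_\varphi/\Phi_\psi|^2(1+t^2)\,dt<\infty$, we have, uniformly over $f_1\in\mathcal C_n$,

$$\int\varphi f_1\le C\|\Phi_\psi(\Phi_{f_1}-\Phi_f)\|=O_p(n^{-1/2}).$$

Inequality (18) with $h=n^{-1/(2s+2)}$ gives the upper bound.

For the lower bound take $k$ as in Appendix A.3, and put

$$f_n=(1-m)f+mk_h(\cdot-x),\qquad m=\epsilon_nn^{-1/2},\qquad h=C_3m^{1/(s+1)}.$$

If $C_3$ is large, then $f_n\in\mathcal F$. Because $\psi(\xi)\asymp(1+|\xi|)^{-1-\gamma}$, the ratio $\psi(\cdot-y)/g$ is bounded uniformly for $y$ near $x$. Thus $\chi^2(f_n*\psi,g)\le Cm^2=o(1/n)$. Finally, $f_n(x)\ge cm^\theta\ge\epsilon_nn^{-s/(2s+2)}$ for large $n$, and we conclude as in step 4 of Appendix A.3. □
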